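# A short proof of Jung's strong convergence theorem for monotone operators and pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of J. S. Jung on an iterative algorithm in a real Hilbert space. The algorithm approximates a point that solves a continuous monotone variational inequality, is a zero of a maximal monotone operator, and is fixed by a continuous pseudocontractive mapping, provided that such a point exists. Strong convergence follows from one estimate for a single step of the algorithm, which is proved by one weak compactness argument. We need no preliminary proof of boundedness or asymptotic regularity and no auxiliary lemma on sequences. The control sequences are only required to satisfy $\alpha_n\to0$, $\sum\alpha_n(1-\beta_n)=\infty$ and $\inf r_n>0$, which follow from Jung's conditions. We also recover the applications to minimum-norm solutions and equilibrium problems.

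## 1. Introduction

Problems in optimization and equilibrium theory often ask for a point satisfying several conditions of different kinds. A common approach is to apply a resolvent for each condition in turn and to add a small correction that selects one common solution.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $T:C\to C$, a maximal monotone operator $B:H\to2^H$ and $A:C\to H$, write
$$Fix(T)=\{p\in C:Tp=p\},\qquad B^{-1}0=\{p\in H:0\in Bp\},$$
$$VI(C,A)=\{p\in C:\langle y-p,Ap\rangle\ge0\ \ \forall y\in C\}.$$
The problem considered here is to
$$\text{find } q\in\Omega:=Fix(T)\cap VI(C,A)\cap B^{-1}0. \tag{1.1}$$

For $A$ continuous and monotone, $T$ continuous and pseudocontractive, $C$ a closed subspace and $\Omega\ne\emptyset$, Jung [7, Theorem 3.2] proved strong convergence of an algorithm for (1.1). His precise hypotheses are recalled in Corollary 3.3. The algorithm combines the resolvent of $B$ and the mappings studied by Zegeye [18] with a correction in the tradition of Halpern [6], Moudafi [10] and Yamada [16]. The proof has six steps. It compares resolvents with consecutive parameters and relies on the sequence lemmas of Suzuki [13] and Xu [15].

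More economical methods are known for related algorithms. For instance, Maingé's index selection lemma [8] makes it unnecessary to compare consecutive steps, and Saejung and Yotkaew [12] merged it with Xu's lemma into one statement. For general convergence theorems on sequences of strongly nonexpansive or strongly quasinonexpansive mappings, see [2, 3, 5]. For the passage from Halpern's correction to Yamada's, see [1], and for a recent finite-dimensional argument based on another sequence lemma, see [4]. The idea closest to ours is to keep the residual, divided by the step size, inside the error term of Xu's lemma. We recall this device from work of Yao and coauthors on split problems, such as [17] (the attribution is from memory), and do not claim it as new.

In this paper we show directly that, for each $\varepsilon>0$ and all large $n$, the iterates satisfy
$$\|x_{n+1}-q\|^2-\varepsilon\le(1-\lambda_n)\big(\|x_n-q\|^2-\varepsilon\big), \tag{1.2}$$
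where $q$ is the intended limit, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. The point is that a failure of this estimate supplies everything needed to refute it. Along the failing indices the iterates are automatically bounded and all three resolvent residuals tend to zero. A weak cluster point then contradicts the definition of $q$. This proves Jung's theorem in full, under somewhat weaker hypotheses. In view of [2, 3, 5], the weakening is to be expected, and our contribution is the proof.

## 2. Preliminaries and lemmas

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. An operator $M:H\to2^H$ is *monotone* if $\langle v-v',u-u'\rangle\ge0$ whenever $v\in Mu$ and $v'\in Mu'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $G:C\to H$ is *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ on $C$. A mapping $T:C\to C$ is *pseudocontractive* if
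$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.$$
Expanding the left side with $T=I-(I-T)$ shows that this says exactly that $I-T$ is monotone.

Besides Banach's contraction principle and the existence of weakly convergent subsequences of bounded sequences, the main proof quotes two classical facts.

* The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $u\in K$,
$$u=P_Kx\iff\langle x-u,y-u\rangle\le0,\quad\forall y\in K. \tag{2.1}$$
* (Minty [9].) If $M$ is maximal monotone, $r>0$ and $x\in H$, then there is exactly one $z$ with $x-z\in rMz$. It is denoted by $J_r^Mx$. This fact serves only to make the algorithm well defined.

For a maximal monotone operator $M$, the definition of maximality gives
$$M^{-1}0=\{p\in H:\langle v,u-p\rangle\ge0\text{ whenever }v\in Mu\}. \tag{2.2}$$
In particular, $M^{-1}0$ is closed and convex. If $q\in M^{-1}0$ and $z=J_r^Mx$, then (2.2) gives $\langle x-z,z-q\rangle\ge0$, that is,
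$$\|z-q\|^2+\|x-z\|^2\le\|x-q\|^2. \tag{2.3}$$

The following classical lemma lets us treat the three sets in (1.1) alike. It is due to Rockafellar [11], and we include its proof.

**Lemma 2.1.** *Let $S:C\to H$ be continuous and monotone. Put*
$$M_Su=\{v\in H:\langle Su-v,y-u\rangle\ge0\ \ \forall y\in C\}$$
*for $u\in C$, and $M_Su=\emptyset$ for $u\notin C$. Then $M_S$ is maximal monotone, $M_S^{-1}0=VI(C,S)$, and $J_r^{M_S}x$ is the unique $z\in C$ such that*
$$\langle y-z,Sz\rangle+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C. \tag{2.4}$$

*Proof.* If $v\in M_Su$ and $v'\in M_Su'$, adding the defining inequalities with $y=u'$ and $y=u$ gives $\langle v-v',u-u'\rangle\ge\langle Su-Su',u-u'\rangle\ge0$.

For maximality, let $p,w\in H$ satisfy $\langle v-w,u-p\rangle\ge0$ whenever $v\in M_Su$. First take $u=P_Cp$ and $v=Su+t(p-u)$ with $t>0$, which is allowed by (2.1). Then $t\|p-u\|^2\le\langle Su-w,u-p\rangle$ for all $t>0$, so $p=u\in C$. Next, for $y\in C$ and $0<t\le1$, take $u=p+t(y-p)$ and $v=Su$. Dividing by $t$ and letting $t\to0$ gives $\langle Sp-w,y-p\rangle\ge0$. Thus $w\in M_Sp$.

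The last two assertions are the definition of $M_S$ with $v=0$ and with $v=(x-z)/r$. $\square$

## 3. Iterative algorithms

Our standing assumptions are as follows.

* $C$ is a nonempty closed convex subset of a real Hilbert space $H$.
* $A:C\to H$ is continuous and monotone, $B:H\to2^H$ is maximal monotone, and $T:C\to C$ is continuous and pseudocontractive.
* $\Omega=Fix(T)\cap VI(C,A)\cap B^{-1}0$ is nonempty.
* $G:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$, and $V:C\to H$ is $l$-Lipschitzian with $l\ge0$.
* The constants $\mu,\gamma>0$ satisfy $\gamma l<\mu\eta$.

As in [7], for $r>0$ and $x\in H$, the points $A_rx$ and $T_rx$ are the solutions $z\in C$ of
$$\langle y-z,Az\rangle+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C,$$
and of
$$\langle y-z,Tz\rangle-\tfrac1r\langle y-z,(1+r)z-x\rangle\le0,\qquad\forall y\in C,$$
respectively. These inequalities are (2.4) for $S=A$ and $S=I-T$. Moreover, $VI(C,I-T)=Fix(T)$, as one sees by taking $y=Tp$ in $\langle y-p,p-Tp\rangle\ge0$. Hence, by Lemma 2.1, the operators $M_1=M_A$, $M_2=B$ and $M_3=M_{I-T}$ are maximal monotone, and
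$$A_r=J_r^{M_1},\qquad J_r^B=J_r^{M_2},\qquad T_r=J_r^{M_3},\qquad\Omega=\bigcap_{i=1}^3M_i^{-1}0. \tag{3.1}$$

**Algorithm 3.1** ([7]). Given $x_1\in C$, $\{\alpha_n\}\subset(0,1)$, $\{\beta_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$, set
$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}J_{r_n}^BA_{r_n}y_n,\qquad n\ge1.\end{cases}$$

**Theorem 3.2.** *Under the standing assumptions, suppose that*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n(1-\beta_n)=\infty,\qquad\inf_nr_n>0. \tag{3.2}$$
*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $q\in\Omega$ satisfying*
$$\langle(\gamma V-\mu G)q,q-p\rangle\ge0,\qquad\forall p\in\Omega. \tag{3.3}$$

*Proof.* Put $F=\mu G-\gamma V$, so that $y_n=x_n-\alpha_nFx_n$. The mapping $F$ is $\sigma$-strongly monotone with $\sigma=\mu\eta-\gamma l>0$, and it is $L$-Lipschitzian for some $L\ge\sigma$. For $t=\sigma/L^2$, expanding the square gives
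$$\|(I-tF)x-(I-tF)y\|^2\le(1-\sigma^2/L^2)\|x-y\|^2,\qquad\forall x,y\in C.$$
By (2.2) and (3.1), $\Omega$ is closed and convex. So $P_\Omega(I-tF)$ is a contraction of $\Omega$ and has exactly one fixed point $q$. By (2.1), its fixed points are precisely the solutions of (3.3).

We name the intermediate points of the $n$th step
$$w_{n,0}=y_n,\qquad w_{n,i}=J_{r_n}^{M_i}w_{n,i-1}\quad(i=1,2,3),\qquad z_n=w_{n,3},$$
so that $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n\in C$. Put
$$d_n=\|x_n-q\|,\qquad R_n=\sum_{i=1}^3\|w_{n,i-1}-w_{n,i}\|^2.$$
Applying (2.3) three times and then using strong monotonicity, we get
$$\begin{aligned}\|z_n-q\|^2+R_n&\le\|x_n-q-\alpha_nFx_n\|^2\\&\le(1-2\sigma\alpha_n)d_n^2+2\alpha_n\langle Fq,q-x_n\rangle+\alpha_n^2\|Fx_n\|^2.\end{aligned} \tag{3.4}$$
Fix $\varepsilon>0$.

**Step 1.** We claim that, for all sufficiently large $n$,
$$\|z_n-q\|^2\le(1-\sigma\alpha_n)d_n^2+\sigma\alpha_n\varepsilon. \tag{3.5}$$

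Suppose that (3.5) fails for infinitely many $n$. For the rest of this step, $n$ runs only through these indices. Combining the reverse of (3.5) with (3.4) and dividing by $\alpha_n$ gives
$$\sigma d_n^2+\frac{R_n}{\alpha_n}+\sigma\varepsilon<2\langle Fq,q-x_n\rangle+\alpha_n\|Fx_n\|^2. \tag{3.6}$$
We use the three nonnegative terms on the left in turn.

*The first term gives boundedness.* Since $\|Fx_n\|\le\|Fq\|+Ld_n$, we have
$$(\sigma-2\alpha_nL^2)d_n^2\le2\|Fq\|d_n+2\|Fq\|^2.$$
As $\alpha_n\to0$, the numbers $d_n$ are bounded, and hence so are the $\|Fx_n\|$. Passing to a subsequence, we may assume that $x_n\rightharpoonup p$.

*The second term gives $p\in\Omega$.* The right side of (3.6) is now bounded, so $R_n\to0$. Also $y_n-x_n=-\alpha_nFx_n\to0$. Since $\inf r_n>0$, it follows that, for $i=1,2,3$,
$$w_{n,i}\rightharpoonup p,\qquad v_{n,i}:=\frac{w_{n,i-1}-w_{n,i}}{r_n}\to0,\qquad v_{n,i}\in M_iw_{n,i}.$$
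Whenever $v\in M_iu$, monotonicity gives $\langle v-v_{n,i},u-w_{n,i}\rangle\ge0$, and in the limit $\langle v,u-p\rangle\ge0$. Thus $p\in\Omega$ by (2.2) and (3.1).

*The third term gives a contradiction.* Passing to the limit in (3.6) and using (3.3), we obtain
$$0<\sigma\varepsilon\le2\langle Fq,q-p\rangle\le0.$$
This proves the claim.

**Step 2.** We deduce that $x_n\to q$. Put $\lambda_n=\sigma\alpha_n(1-\beta_n)$, and choose $N$ so that (3.5) holds and $\lambda_n\le1$ for all $n\ge N$. By convexity, $d_{n+1}^2\le\beta_nd_n^2+(1-\beta_n)\|z_n-q\|^2$. Hence (3.5) gives, for $n\ge N$,
$$d_{n+1}^2-\varepsilon\le(1-\lambda_n)(d_n^2-\varepsilon)\le\dots\le(d_N^2-\varepsilon)\prod_{k=N}^n(1-\lambda_k).$$
The product tends to $0$ because $\sum\lambda_k=\infty$. Therefore $\limsup d_n^2\le\varepsilon$, and $\varepsilon>0$ was arbitrary. $\square$

To obtain Jung's statement, it remains only to compare hypotheses.

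**Corollary 3.3** ([7, Theorem 3.2]). *In the standing assumptions, let $C$ be a closed subspace containing the domain of $B$, let $G$ and $V$ map $C$ into $C$, and replace the condition $\gamma l<\mu\eta$ by*
$$0<\mu<\frac{2\eta}{\kappa^2},\qquad0\le\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
*Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and $\{r_n\}$ satisfy*

* (C1) $\alpha_n\to0$;
* (C2) $\sum\alpha_n=\infty$;
* (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
* (C4) $r_n\ge a>0$ *and* $|r_{n+1}-r_n|\to0$.

*Then the sequence of Algorithm 3.1 converges strongly to the unique solution $q\in\Omega$ of (3.3).*

*Proof.* The case $C=\{0\}$ is trivial. Otherwise $\eta\le\kappa$ by the Cauchy–Schwarz inequality, so $1-\mu(2\eta-\mu\kappa^2)\ge(1-\mu\eta)^2$. Hence $\gamma l<\tau\le\mu\eta$. Conditions (C1)–(C4) imply (3.2), so Theorem 3.2 applies. $\square$

**Corollary 3.4.** *Under the standing assumptions and (3.2), the sequence defined by $x_1\in C$ and*
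$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}J_{r_n}^BA_{r_n}\big((1-\alpha_n)x_n\big)$$
*converges strongly to the element of $\Omega$ of least norm.*

*Proof.* Apply Theorem 3.2 with $V=0$, $G=I$ and $\mu=1$. By (2.1), inequality (3.3) then says that $q=P_\Omega0$. $\square$

**Remark 3.5.**

1) Steps 1–4 of the proof in [7] establish boundedness, $\|x_{n+1}-x_n\|\to0$ and two residual limits for the whole sequence. Step 5 there treats the three solution sets separately. Here inequality (3.6) replaces all five steps. Resolvents with different parameters are never compared and Suzuki's lemma is not used. This is why the conditions $|r_{n+1}-r_n|\to0$ and $\liminf\beta_n>0$ disappear.

2) A proof by Maingé's method first bounds the whole sequence. It then treats specially selected indices at which the distance to $q$ does not decrease, and separately treats the case in which that distance converges; see, for example, [3, Lemmas 2.9, 2.10 and 3.3]. The lemma of [12] moves this distinction into an auxiliary result. The proof above needs neither the global bound nor the distinction.

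3) The term $R_n/\alpha_n$ in (3.6) is the device credited in Section 1, and the product in Step 2 is the usual computation behind Xu's lemma. The further saving comes from spending only half of the gain $2\sigma\alpha_nd_n^2$ of (3.4) on (3.5). The other half gives boundedness at exactly the indices where it is needed. No induction for boundedness and no separate study of the upper limit of an error sequence remain.

4) The divergence condition in (3.2) cannot be weakened. Take $H=C=\mathbb R$, $A=B=V=0$, $T=G=I$, $\mu=1$ and $x_1\ne0$. Then $q=0$ and $x_{n+1}=(1-\alpha_n(1-\beta_n))x_n$. So $x_n\to q$ only if $\sum\alpha_n(1-\beta_n)=\infty$.

## 4. Applications

Let $\Theta:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

* (A1) $\Theta(x,x)=0$;
* (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
* (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
* (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

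Write $EP(\Theta)=\{p\in C:\Theta(p,y)\ge0\ \ \forall y\in C\}$. Takahashi, Takahashi and Toyoda [14] proved that there is a maximal monotone operator $A_\Theta$ with $A_\Theta^{-1}0=EP(\Theta)$ whose resolvent $K_r$ sends $x\in H$ to the unique $z\in C$ such that
$$\Theta(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
Their result is used only in this section.

**Theorem 4.1.** *Let $C,A,T,G,V,\mu,\gamma$ be as in the standing assumptions, and let $\Theta$ satisfy (A1)–(A4). Suppose that $\Omega'=Fix(T)\cap VI(C,A)\cap EP(\Theta)$ is nonempty and that (3.2) holds. Then the sequence of Algorithm 3.1, with $K_{r_n}$ in place of $J_{r_n}^B$, converges strongly to the unique $q\in\Omega'$ satisfying (3.3) with $\Omega'$ in place of $\Omega$.*

*Proof.* This is Theorem 3.2 with $B=A_\Theta$. $\square$

**Remark 4.2.**

1) Theorem 4.1 contains [7, Theorem 4.5]. If $A=0$, then $VI(C,A)=C$ and $A_r=P_C$. When $C$ is a subspace and $G,V$ map $C$ into itself, we then have $A_{r_n}y_n=y_n$, which gives [7, Theorem 4.6].

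2) The operator of Lemma 2.1 with $S=0$ is the normal cone operator of $C$. Its zero set is $C$ and its resolvent is $P_C$. Taking it as $B$ in Theorem 3.2 gives [7, Theorem 4.2].

## References

[1] K. Aoyama, Y. Kimura, *A note on the hybrid steepest descent methods*, arXiv:1101.0881.

[2] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. 2014, 2014:17.

[3] K. Aoyama, M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, arXiv:1804.10757.

[4] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[5] A. Cegielski, *Application of quasi-nonexpansive operators to an iterative method for variational inequality*, SIAM J. Optim. 25 (2015), 2165–2181.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

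[7] J. S. Jung, *Strong convergence theorems for maximal monotone operators and continuous pseudocontractive mappings*, J. Nonlinear Sci. Appl. 9 (2016), 4409–4426.

[8] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. 16 (2008), 899–912.

[9] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

[10] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), 46–55.

[11] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970), 75–88.

[12] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. 75 (2012), 742–750.

[13] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl. 305 (2005), 227–239.

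[14] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. 147 (2010), 27–41.

[15] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) 66 (2002), 240–256.

[16] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Stud. Comput. Math. 8, North-Holland, Amsterdam, 2001, 473–504.

[17] Y. Yao, Y.-C. Liou, M. Postolache, *Self-adaptive algorithms for the split problem of the demicontractive operators*, Optimization 67 (2018), 1309–1319.

[18] H. Zegeye, *An iterative approximation method for a common fixed point of two pseudocontractive mappings*, ISRN Math. Anal. 2011, Article ID 621901.
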